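# Large Multi-Level LRU Caches Learn at Nearly Optimal Speed under Independent Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many independent requests a large cache needs in the worst case to reach a given accuracy, and we show that a standard algorithm attains this limit. Let the cache hold $m$ items, and let the $m$-th most popular item have probability at least $\theta$, where $\theta\le 1/(16m)$. Consider any algorithm that stores $K$ item identities and uses them only to recognize repeated requests. Whatever counters it keeps, it needs $\Omega\big(1/(\gamma^2\theta\min\{1,K\theta\})\big)$ requests in the worst case to come within a small fraction $\gamma$ of the optimal hit probability. We prove that multi-level (segmented) LRU with $h$ equal levels has relative error $O(h^{-1}\ln^3R)$ after $O(h^2\ln R/(m\theta^2))$ requests from any initial state, where $R=h/(m\theta)$, provided that $m\ge R^{14}$. In this regime it matches the lower bound for $K=O(m)$ up to logarithmic factors, with no counters and no meta-cache. For every cache size and every popularity law, we also prove an additive error of $O((\ln h/h)^{1/3})$ after $O(mh^4\ln h)$ requests. The bounds do not depend on the size of the library.

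## I. Introduction

A cache does not know which items are popular. It must infer this from the requests, and do so again whenever popularity changes. Li, Shakkottai, Lui and Subramanian [1] therefore proposed to judge a caching algorithm by its *learning error*, which is its distance from the ideal cache after a given number of requests. Their experiments show that adding levels or meta-caches to LRU improves its eventual accuracy and slows its convergence. They asked whether an optimal algorithm can be designed.

Their analysis gives upper bounds on mixing times. For multi-level LRU on a library of $n$ items with Zipf popularity, the bound is a power of $n$ whose exponent is at least quadratic in the cache size. Three questions remain open there. How much time does a given accuracy necessarily cost? How much accuracy does each level buy? Can meta-caches or counters do much better than levels alone?

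***Main Contributions:*** We study these questions for independent requests, measuring error by the loss in hit probability. Let $m$ be the cache size, and let $\theta$ be a lower bound on the $m$-th largest request probability.

1. LRU($\boldsymbol m$) with $h$ equal levels reaches relative error about $1/h$ after about $h^2/(m\theta^2)$ requests, from any state, once $m$ exceeds a polynomial in $h/(m\theta)$ (Theorem 1). Here "about" hides logarithms of $h/(m\theta)$. A weaker additive bound holds for all cache sizes and all popularity laws (Theorem 2). The order $1/h$ cannot be improved (Theorem 3).
2. For $\theta\le1/(16m)$ and small $\gamma$, an algorithm with a directory of $K$ identities needs order $1/(\gamma^2\theta\min\{1,K\theta\})$ requests to guarantee relative error $\gamma$ (Theorem 4). This is tight up to logarithms for every $K\ge2m$ (Proposition 1).

The lower bound covers $k$-LRU, ARC, A-LRU and all the other algorithms in [1]. For large caches, no algorithm with $O(m)$ identities has a worst-case trade-off better than that of LRU($\boldsymbol m$) by more than logarithmic factors. When $\theta$ is of order $1/m$, the same holds for algorithms with unlimited memory.

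***Related Work:*** List-based policies go back to Aven, Boguslavsky and Kogan [2], and segmented LRU has been studied for disk and photo caches [3], [4]. Gast and Van Houdt analyzed the FIFO and RANDOM variants through their product-form stationary laws [5]. For LRU($\boldsymbol m$), they proved that the transient behavior converges to differential equations whose fixed point is a time-to-live approximation [6]. Within a similar approximation, $k$-LRU tends to the ideal cache as $k\to\infty$ [7]. These results do not give a distribution-free rate for the accuracy or the learning time of LRU($\boldsymbol m$).

The closest distribution-free results concern self-organizing lists. Coester [8] proved that the transposition rule, the list analogue of CLIMB, has stationary search cost within one of the optimum. Mizgerd [9] proved that it comes within an additive constant after polynomially many requests. That chain is reversible and orders the whole library. In contrast, LRU($\boldsymbol m$) is generally not reversible, and it forgets evicted items. Regret bounds are known for counter-based and gradient policies, together with $\sqrt{mt}$ lower bounds that ignore memory [10]–[12].

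We borrow several standard tools. These are the projection of a permutation onto threshold sets [13], exponential potentials for biased exclusion dynamics [14], bracketing for uniform laws of large numbers [15], and the change of measure used for bandit lower bounds [16].

***Paper Organization:*** Section II gives the model and Section III states the results. Section IV analyzes the motion of popular items. Section V proves the upper bounds and Section VI the lower bounds. Section VII concludes. Two proofs are deferred to the appendices.

## II. Preliminaries

***Traffic Model:*** The library has $n>m$ items. Requests are independent, and item $i$ is requested with probability $p_i$, where $p_1\ge\dots\ge p_n\ge0$. Time is counted in requests. Items of probability zero may be added to represent empty cache positions.

***Multi-Level LRU:*** Let $m=hs$ with integers $h\ge2$ and $s\ge1$. We represent a state by an ordering of all $n$ items, of which the first $m$ are cached. For $j\le h$, *level* $j$ consists of positions $(j-1)s+1,\dots,js$. The uncached positions form level $h+1$. Level 1 is thus the most protected, which reverses the numbering in [1].

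For a position $k$ in level $j$, put
$$\sigma(k)=\max\{j-2,0\}\,s+1 .$$
Under LRU($\boldsymbol m$), a request for the item at position $k$ moves it to $\sigma(k)$, and the items at $\sigma(k),\dots,k-1$ move back by one. The order of the uncached items is only bookkeeping and never affects the cache. The case $s=1$ is CLIMB.

***Directory Algorithms:*** A *$K$-directory algorithm*, where $K\ge m$, has $K$ initially empty slots, each of which can store one identity. On each request it is told which slot stores the requested item, or that the item is new. It may store a new item in any slot, empty any slots, and declare any $m$ slots to be cached. Its decisions are arbitrary randomized functions of everything it has been told. In particular, its counters and its computation are unlimited.

LRU, FIFO, RANDOM, CLIMB and LRU($\boldsymbol m$) are directory algorithms with $K=m$. ARC and two-level A-LRU have $K=2m$, and $k$-LRU has $K=km$.

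Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

## III. Learning Error

The ideal cache has hit probability $\mathrm{OPT}=\sum_{i\le m}p_i$. We define the additive and relative learning errors after $t$ requests by
$$d(t)=\mathrm{OPT}-\mathbb E\sum_{i\text{ cached at time }t}p_i,\qquad e(t)=\frac{d(t)}{\mathrm{OPT}} .$$
These are hit-probability counterparts of the error in [1]. We bound them directly, without estimating a total variation mixing time.

### A. Multi-Level Caches

**Theorem 1.** *Let $0<\theta\le1/m$ and $R=h/(m\theta)$, and suppose that $m\ge R^{14}$. For every popularity law with $p_m\ge\theta$ and every initial state, LRU($\boldsymbol m$) satisfies*
$$e(t)\le\frac{C\ln^3R}{h}\qquad\text{for all } t\ge\frac{Ch^2\ln R}{m\theta^2}.$$

**Theorem 2.** *For every $s$ and $h$, every popularity law, every initial state and every $t\ge Cmh^4\ln h$, LRU($\boldsymbol m$) satisfies*
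$$d(t)\le C\Big(\frac{\ln h}{h}\Big)^{1/3}.$$
*If also $m\ge h^{28}$, then $d(t)\le C\ln^3h/h$.*

**Theorem 3.** *For every $s$ and $h$, there is a popularity law with $p_m\ge1/(2m)$ for which the stationary relative error of LRU($\boldsymbol m$) is at least $1/(20h)$.*

**Remark 1.** Since the initial state is arbitrary, Theorems 1 and 2 hold in steady state. They also apply when the popularity law is piecewise constant in time, with $t$ counted from the last change.

**Remark 2.** For a Zipf law with fixed exponent in $(0,1)$ and fixed ratio $m/n$, the product $mp_m$ is bounded below by a positive constant. For large $m$, Theorem 1 then gives an error of order at most $\ln^3h/h$ after order $mh^2\ln h$ requests.

### B. The Optimal Trade-off

**Theorem 4.** *Let $0<\theta\le1/(16m)$ and $t\ge1$. For every $K$-directory algorithm there is a popularity law with $p_m\ge\theta$ such that*
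$$e(t)\ge\frac1{72}\min\Big\{1,\ \big(t\theta\min\{1,K\theta\}\big)^{-1/2}\Big\}.$$
*With $\min\{1,K\theta\}$ replaced by $1$, the bound holds for every online caching algorithm.*

Fix a target $0<\gamma<1/72$ and put $\Lambda_\gamma=\ln(1/(\gamma m\theta))$. Taking $h=\lceil C\Lambda_\gamma^3/\gamma\rceil$ in Theorem 1, with $C$ large enough, gives the following comparison.

**Corollary 1.** *Let $\theta\le1/(16m)$. To guarantee $e(t)\le\gamma$ for all laws with $p_m\ge\theta$, a $K$-directory algorithm needs*
$$t=\Omega\Big(\frac1{\gamma^2\theta\min\{1,K\theta\}}\Big).$$
*If the above $h$ divides $m$ and $m\ge(h/(m\theta))^{14}$, then LRU($\boldsymbol m$), which has $K=m$, gives this guarantee after $O\big(\Lambda_\gamma^7/(\gamma^2m\theta^2)\big)$ requests.*

The dependence on $K$ in the lower bound is also correct. A simple tournament with counters, analyzed in Appendix B, gives the following.

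**Proposition 1.** *Let $K\ge2m$, $0<\theta\le1/m$ and $0<\gamma\le1/4$. There is a $K$-directory algorithm, depending on $\theta$ and $\gamma$, with $e(t)\le8\gamma$ whenever $p_m\ge\theta$ and $t\ge C\Lambda_\gamma^2/(\gamma^2\theta\min\{1,K\theta\})$.*

## IV. Analysis of Learning Time

A single item is hard to follow, because more popular items can push it back quickly. We instead follow tokens that may be handed from one popular item to another. We show that a token soon reaches level 1, and that afterwards it is very unlikely to fall behind many less popular items. All results in this section hold for every $s$.

### A. Tokens and Position Weights

Fix a threshold $u>0$, let $H=\{i:p_i\ge u\}$, and fix $j\le|H|$. Place $j$ labeled tokens on the $j$ frontmost items of $H$.

A request for an item $i$ that carries a token is declared *regular* with probability $u/p_i$, using an independent coin. All requests for items outside $H$ are regular. After a regular request, the tokens stay on their items. After any other request, they are reassigned to the $j$ frontmost items of $H$, keeping their order. The tokens thus always occupy the $j$ frontmost items of $H$, and they do not affect the cache.

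Write $q_k$ for the popularity of the item at position $k$. In one step, a token at position $z$ does one of three things.

- It *jumps* with its item to $\sigma(z)$. This has probability exactly $u$.
- It is *pushed* to $z+1$ by a regular request at a position $k$ with $\sigma(k)\le z<k$. For each such $k$, this has probability at most $\min\{q_k,u\}$.
- Otherwise its position does not increase. Nor does the number of items of $L$ ahead of it, for any set $L$ disjoint from $H$.

For the last case, note that a request that is not regular moves an item of $H$ forward. No prefix of the list then has fewer items of $H$ or more items of $L$ than before.

Call levels $1,\dots,h-1$ the *core*. For $y$ in the core, let $r(y)$ be the last position of the next level. Then $\sigma(k)\le y<k$ if and only if $y<k\le r(y)$.

If $y\le m$ is the $i$-th position of its level, define
$$w(y)=\frac{2s}{(2s-i)(2s-i+1)},\qquad S(y)=\sum_{\sigma(y)\le x<y}w(x).$$
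By telescoping, the weights of a level sum to $1$, and its first $i-1$ weights sum to $2s/(2s-i+1)-1$. Hence $w(y)\ge1/(2s)$ and $S(y)\le2$. Since $r(y)-y=2s-i$, every $y$ in the core satisfies
$$(r(y)-y)\,w(y)=S(y)+1_{\{y\le s\}}.\tag{1}$$

### B. Reaching the First Level

**Lemma 1.** *From any state, a token reaches level 1 in expected time at most $(h^2+h/(us))/u$.*

*Proof.* Put $\kappa_j=(h-j+1/(us))/u$. Define $\omega(y)=\kappa_jw(y)$ on level $j\le h-1$, $\omega(y)=1/(us)$ on level $h$, and $\omega(y)=0$ on level $h+1$. We bound the expected one-step change of $W(z)=\sum_{y<z}\omega(y)$.

- On a level $j$ with $2\le j\le h-1$, a push has probability at most $u(r(z)-z)$. By (1), the expected change is at most $u(\kappa_j-\kappa_{j-1})=-1$.
- On level $h$, a push has probability at most $1$. The expected change is at most $1/(us)-u\kappa_{h-1}=-1$.
- On level $h+1$, pushes do not change $W$, and a jump lowers it by $1/u$. The expected change is again at most $-1$.

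The expected hitting time is therefore at most $\max W=\sum_{j<h}\kappa_j+1/u$, which is at most the stated bound. ∎

### C. Staying Ahead of Less Popular Items

For $0<\delta\le1$, put $v=u/(1+\delta)$ and
$$L=\{i:p_i<v\},\qquad M=\{i:v\le p_i<u\}.$$
Let $B_t$ be the number of items of $L$ ahead of a given token at time $t$. The next lemma is the main estimate. It assumes nothing about the number or location of the intermediate items in $M$.

**Lemma 2.** *Suppose that the token starts in the core, and let $\tau$ be the first time it is outside the core. For all $\beta>0$ and all integers $T\ge0$,*
$$\mathbb P\big(B_t\ge B_0+\beta\text{ for some }t\le\min\{\tau,T\}\big)\le(h+uT)\,e^{-\delta\beta/(20s)}.$$

*Proof.* Let $\lambda=\delta/(20s)$, and let $\zeta_k$ indicate that position $k$ holds an item of $L$. Put
$$G(y)=\exp\Big(\lambda\sum_{k\le y}\zeta_k\Big),\qquad \Delta_y=G(y)-G(y-1)\ge0 .$$
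For a token at position $z$, define
$$V=\sum_{y<z}w(y)G(y)+2G(z).$$
We claim that the expected one-step change of $V$ is at most $2u$ while $z$ is in the core.

Use primes for values after the request, and write $V'-V=X+Y$ with
$$X=\sum_{y<z}w(y)\big(G'(y)-G(y)\big).$$
Let $g=G(z)=G(z-1)$, and let $N\le2s$ be the number of items of $L$ at positions in $(z,r(z)]$.

*The term $X$.* The value $G(y)$ can change only on a request at some $k\in(y,r(y)]$. It then changes by
$$G(y-1)e^{\lambda\zeta_k}-G(y)\le\Delta_k-\Delta_y .$$
The left side is nonnegative when $\zeta_k=1$, and in that case $q_k\le v$. It is nonpositive when $\zeta_k=0$, and in that case $q_k\ge v$. Replacing every $q_k$ by $v$ therefore gives
$$\mathbb EX\le v\sum_{y<z}w(y)\sum_{y<k\le r(y)}(\Delta_k-\Delta_y).$$
For $k<z$, the coefficient of $\Delta_k$ in the double sum is $S(k)-(r(k)-k)w(k)$, which is nonpositive by (1). We have $\Delta_z=0$. For $z<k\le r(z)$, the coefficient is at most $S(k)\le2$. Since $\lambda N\le1/10$,
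$$\mathbb EX\le2vg(e^{\lambda N}-1)\le4\lambda vNg.\tag{2}$$

*The term $Y$.* Suppose that the token jumps, and let $g_0=G(\sigma(z)-1)\le g$. Then $G'(\sigma(z))=g_0$, and $G'(y)\ge g_0$ for $y\ge\sigma(z)$. Since $S(z)\le2$,
$$Y\le-S(z)g_0-2(g-g_0)\le-S(z)g .$$
If the token is pushed by a request at $k$, then $G'(z)=G'(z+1)=ge^{\lambda\zeta_k}$, and so
$$Y=g\big[w(z)e^{\lambda\zeta_k}+2(e^{\lambda\zeta_k}-1)\big].$$
This push has probability at most $v$ if $\zeta_k=1$, and at most $u$ otherwise. In all remaining cases $Y\le0$. Summing and using (1),
$$\mathbb EY\le ug\,1_{\{z\le s\}}-Ng\big[w(z)(u-ve^\lambda)-2v(e^\lambda-1)\big].\tag{3}$$

Now $e^\lambda-1\le2\lambda$, and $u-ve^\lambda\ge(20s-2)\lambda v\ge18s\lambda v$. The bracket in (3) is therefore at least $9\lambda v-4\lambda v=5\lambda v$. Adding (2) gives $\mathbb E(V'-V)\le ug\,1_{\{z\le s\}}\le ue^{\lambda s}\le2u$, as claimed.

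It follows that $V_t+2u(T-t)$, stopped at $\min\{\tau,T\}$, is a nonnegative supermartingale. Moreover $V_0\le(h+1)e^{\lambda B_0}$ and $V_t\ge2e^{\lambda B_t}$. The maximal inequality for nonnegative supermartingales completes the proof. ∎

### D. Filling the Cache

For the rest of the upper-bound analysis, fix $0<\theta\le1/m$ and set
$$R=\frac1{s\theta}\ge h,\quad\Lambda=\ln R,\quad\epsilon=R^{-10},\quad b_\delta=\frac{300\Lambda s}{\delta},\quad T_u=\Big\lceil\frac{80\Lambda hR}{u}\Big\rceil .$$
We may assume that $h/\Lambda$, and hence $R$, exceeds a large absolute constant. Otherwise Theorem 1 is trivial, and so is Theorem 2, for which we will take $R=h^2$. Under this assumption $b_\delta\ge300s$, $3b_1\le m/2$, and $uT_u\le R^3$ for $u\le1$.

The two lemmas have the following consequences.

**(P1)** If $\theta\le u\le1$, a token fails to visit level 1 by time $T_u$ with probability at most $\epsilon$. Indeed, its expected hitting time is at most $2hR/u$ from every state. So each of at least $15\Lambda$ consecutive intervals of length $\lceil4hR/u\rceil$ succeeds with conditional probability at least $1/2$.

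**(P2)** If $uT\le R^3$ and $\beta=b_\delta$, the probability in Lemma 2 is at most $2R^3R^{-15}\le\epsilon$.

Call a token *successful* if it visits level 1 by time $T_u$, and has $B_t<s+b_\delta$ from its first visit up to and including the earlier of $T_u$ and its next exit from the core. For $\theta\le u\le1$, each token is successful with probability at least $1-2\epsilon$.

**Lemma 3.** *Let $\theta\le u\le1$, $0<\delta\le1$ and $t\ge T_u$. From any state, the expected number of items of $H$ cached at time $t$ is at least*
$$(1-2\epsilon)\min\{|H|,\ m-|M|-3b_\delta\}.$$

*Proof.* By the Markov property we may take $t=T_u$. We may also assume that the minimum is positive. Let $j$ be its ceiling, and use $j$ tokens.

A token that has just left the core is at position $m-s+1$, with at most $j-1$ items of $H$ ahead of it. It therefore has
$$B\ge m-s-(j-1)-|M|>3b_\delta-s\ge s+b_\delta .$$
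So a successful token stays in the core from its first visit to level 1 until time $T_u$. ∎

## V. Accuracy of LRU($\boldsymbol m$)

Let $a(u)$ be the number of uncached items with popularity at least $u$. Let $c(u)$ be the number of cached items with popularity less than $u$. Writing each $p_i$ as $\int_0^\infty1_{\{p_i\ge u\}}\,du$ gives
$$d(t)=\mathbb E\int_{p_m}^\infty a(u)\,du+\mathbb E\int_0^{p_m}c(u)\,du,\tag{4}$$
where $a$ and $c$ are evaluated at time $t$. We bound the two terms in turn.

### A. Popular Items Outside the Cache

**Lemma 4.** *Let $\varphi=\max\{p_m,\theta\}$ and $t\ge T_\theta$. From any state,*
$$\mathbb E\int_\varphi^\infty a(u)\,du\le\frac{C\Lambda^2}{h}(\mathrm{OPT}+m\theta).$$

*Proof.* Let $n(u)=|\{i:p_i\ge u\}|$. For $u>\varphi$ we have $a(u)\le n(u)\le m$, and Lemma 3 gives
$$\mathbb Ea(u)\le\big(n(u/(1+\delta))-m+3b_\delta\big)^++2\epsilon\,n(u).$$
The last term integrates to at most $2\epsilon\,\mathrm{OPT}$.

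For $u=(1+y)\varphi$ with $0<y\le1$, take $\delta=y/2$. Then $u/(1+\delta)>p_m$, so the first term is at most $3b_\delta$. This range contributes at most
$$\varphi\int_0^1\min\{m,1800\Lambda s/y\}\,dy=O(\Lambda^2s\varphi).$$

For $u>2\varphi$, take $\delta=1$. The first term is at most $3b_1$. It vanishes when $u\ge4\,\mathrm{OPT}/m$, since then $n(u/2)\le2\,\mathrm{OPT}/u\le m/2$. This range contributes $O(\Lambda\,\mathrm{OPT}/h)$. Finally, $m\varphi\le\mathrm{OPT}+m\theta$. ∎

### B. Unpopular Items Inside the Cache

The second term of (4) is harder. Lemma 2 prevents a cached item from being displaced by much less popular ones. It does not exclude a gradual decline, in which each class of items is displaced by a slightly less popular class.

To exclude this, we show that a more popular class is represented in the cache at least proportionally. This is the only place where the cache must be large. Write $Z_U(t)$ for the number of items of a set $U$ that are cached at time $t$.

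**Lemma 5.** *Suppose that $s\ge R^{13}$ and $p_m\ge\theta$, and let $T=T_{p_m}$. Let $U$ and $U'\neq\emptyset$ be sets of items with popularities in $[u,p_m]$ and $[0,u]$, respectively, where $u\le p_m$. From any state, with probability at least $1-\epsilon$,*
$$Z_U(t)+s\ge\frac{|U|}{|U'|}\big(Z_{U'}(t)-Z_{U'}(0)-s\big)\qquad\text{for all }t\le T.$$

The proof is in Appendix A.

**Lemma 6.** *Suppose that $s\ge R^{13}$ and $p_m\ge\theta$. Let $0<\delta\le1/2$ and $Q=\lceil8\Lambda\rceil+3$. From any state and at any time $t\ge T_\theta$,*
$$\mathbb E\,c\big(p_m(1+\delta)^{-Q}\big)\le21b_\delta .$$

*Proof.* Put $b=b_\delta$, $T=T_{p_m}$ and $u_i=p_m(1+\delta)^{-i}$. Let $c_i(t)$ be the value of $c(u_i)$ at time $t$. By the Markov property, it suffices to bound $\mathbb Ec_Q(T)$.

*Step 1: a good state is reached.* Use $m$ tokens with threshold $u_0$. By Markov's inequality, fewer than $s$ of them are unsuccessful, except with probability $2h\epsilon$.

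If a successful token leaves the core between its first visit to level 1 and time $T$, then $c_1\le(s+b)+s\le2b$ at its first such exit. Otherwise all successful tokens are cached at time $T$, and $c_1(T)<s$. In both cases, $c_1\le2b$ at some time up to $T$.

Restart the process at the first such time, and put $\beta_i=\max_{t\le T}c_i(t)$. We will show that
$$c_1(0)\le2b\quad\Longrightarrow\quad\mathbb P(\beta_Q>20b)\le2Qh^2\epsilon.\tag{5}$$
By the strong Markov property, the original process then satisfies
$$\mathbb Ec_Q(T)\le20b+m(2h+2Qh^2)\epsilon\le21b .$$
From now on, assume that $c_1(0)\le2b$.

*Step 2: $c_i$ nearly attains its maximum while $c_{i+1}$ is small.* We claim that, except with probability $Qh^2\epsilon$, every $1\le i\le Q$ has a time $t_i\le T$ with
$$c_i(t_i)\ge\beta_i-3s,\qquad c_{i+1}(t_i)\le4b.\tag{6}$$

For each $i$, consider every positive multiple $j$ of $s$ such that the core initially contains at least $j$ items of $H_i=\{l:p_l\ge u_i\}$. For each such pair $(i,j)$, run a system of $j$ tokens with threshold $u_i$. These tokens start in the core with $B_0\le c_{i+1}(0)\le2b$.

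Call a token *bad* if it has $B_t\ge3b$ at some time up to and including the earlier of $T$ and its first exit from the core. By (P2) and Markov's inequality, a system has $s$ or more bad tokens with probability at most $h\epsilon$. There are at most $Qh$ systems. Assume that each has fewer than $s$ bad tokens.

If $\beta_i\le c_i(0)+3s$, take $t_i=0$. Otherwise, let $j$ be the multiple of $s$ in $[m-\beta_i+s,\ m-\beta_i+2s)$. Then $j<m-c_i(0)-s$, so $(i,j)$ is one of our systems. When $c_i$ equals $\beta_i$, at least $s$ of its tokens are uncached. Hence a token that is not bad leaves the core by time $T$. Let $t_i$ be its first exit time.

At that time $c_{i+1}\le3b+s\le4b$. The core then holds fewer than $j$ items of $H_i$, so $c_i\ge m-s-j\ge\beta_i-3s$. This proves (6).

*Step 3: the maxima decrease geometrically.* Let $U_i=\{l:u_{i+1}\le p_l<u_i\}$. Except with further probability $Q\epsilon$, the conclusion of Lemma 5 holds for all pairs $(U_{i-1},U_i)$ with $2\le i\le Q$ and $U_i\ne\emptyset$.

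Suppose that $\beta_Q>20b$. Then $\beta_i>20b$ for all $1\le i\le Q$. By (6), $Z_{U_i}(t_i)\ge\beta_i-5b$, and in particular $|U_i|\ge s$. Also $Z_{U_i}(0)\le2b$. With $\rho_i=|U_{i-1}|/|U_i|$, Lemma 5 gives
$$\begin{aligned}
\beta_{i-1}&\ge c_i(t_i)+Z_{U_{i-1}}(t_i)\\
&\ge\beta_i-4s+\rho_i(\beta_i-8b)\\
&\ge(0.99+0.6\rho_i)\beta_i\ \ge\ 1.5\sqrt{\rho_i}\,\beta_i ,
\end{aligned}$$
where the last step is the inequality of arithmetic and geometric means.

Multiply these inequalities for $i=2,\dots,Q$. We have $\beta_1\le m$, $\beta_Q\ge s$, $|U_1|\ge s$ and $|U_Q|\le1/u_{Q+1}\le1.5^{Q+1}sR$. Therefore
$$h\ge1.5^{Q-1}\sqrt{|U_1|/|U_Q|}\ge1.5^{(Q-3)/2}R^{-1/2}\ge R^{4\ln1.5-1/2}>R .$$
This contradicts $h\le R$, and (5) follows. ∎

### C. Proofs of the Upper Bounds

*Proof of Theorem 1.* Since $m\ge R^{14}$ and $h\le R$, we have $s\ge R^{13}$. Let $t\ge T_\theta=\lceil80\Lambda h^2/(m\theta^2)\rceil$.

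For $y>0$, apply Lemma 6 with $\delta=\min\{1/2,y/Q\}$, so that $(1+\delta)^{-Q}\ge e^{-y}$. This gives
$$\mathbb E\int_0^{p_m}c(u)\,du\le p_m\int_0^\infty e^{-y}\min\Big\{m,\ 6300\Lambda s\max\{2,Q/y\}\Big\}dy=O(\Lambda^3sp_m).\tag{7}$$
Combine (7) with (4) and Lemma 4, and use $m\theta\le mp_m\le\mathrm{OPT}$. ∎

*Proof of Theorem 2.* Take $\theta=1/(mh)$, so that $R=h^2$ and $T_\theta=\lceil160mh^4\ln h\rceil$. The integral of $a$ over $(p_m,\varphi)$ is at most $m\theta=1/h$. By Lemma 4, the first term of (4) is thus $O(\ln^2h/h)$.

If $p_m<2\theta$, the second term is at most $2/h$. So assume that $p_m\ge2\theta$. If $m\ge h^{28}$, then (7) applies and proves the second assertion.

For general $m$, put $y=(\Lambda/h)^{1/3}\le1/4$, $\delta=y^2$ and $u_i=p_m(1+\delta)^{-i}$. For $0\le i\le\lceil1/y\rceil$ we have $u_i\ge p_m/2\ge\theta$. At most $2/p_m$ items have popularity at least $p_m/2$. Hence, for some $i<\lceil1/y\rceil$, at most $2y/p_m$ items have popularity in $[u_{i+1},u_i)$.

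Lemma 3 with $u=u_i$, where $|H|\ge m$, gives
$$\mathbb Ec(u_i)\le2y/p_m+3b_\delta+2\epsilon m .$$
The second term of (4) is therefore at most
$$p_m\mathbb Ec(u_i)+m(p_m-u_i)\le2y+mp_m\Big(\frac{900\Lambda}{hy^2}+2\epsilon+y\Big)=O(y).\qquad∎$$

## VI. Limits on Accuracy and Speed

### A. Stationary Error with $h$ Levels

*Proof of Theorem 3.* Let $\delta=1/(4h)$ and $n=2m$. Take $m$ *heavy* items of popularity $(1+\delta)v$ and $m$ *light* items of popularity $v$, where $v$ normalizes the law. In steady state, let $\pi_y$ be the probability that position $y$ holds a heavy item. Let $\bar\pi$ be the average of $\pi_y$ over the uncached positions.

For $y\le m$, put $I(y)=\{k:\sigma(k)\le y<k\}$. The expected number of heavy items in the first $y$ positions is constant in time. Hence
$$\sum_{k\in I(y)}(\pi_y-\pi_k)=\delta\sum_{k\in I(y)}\mathbb P(k\text{ heavy},\ y\text{ light})\le\delta\,|I(y)| .$$
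Consider the walk that moves from $y$ to a uniform element of $I(y)$. Each step enters the next level with probability at least $1/2$. So the walk reaches level $h+1$ in at most $2h$ expected steps, and it arrives at a uniform position there. Iterating the inequality along this walk gives $\pi_y\le\bar\pi+2h\delta$.

Averaging over $y\le m$ yields $1-\bar\pi\le\bar\pi+1/2$, so $\bar\pi\ge1/4$. The relative error is $\bar\pi\delta/(1+\delta)\ge1/(20h)$. ∎

### B. Learning Time with $K$ Identities

*Proof of Theorem 4.* Put
$$n=\lfloor1/\theta\rfloor\ge16m,\qquad\delta=\min\big\{1,(320\,t\theta\min\{1,K\theta\})^{-1/2}\big\},\qquad v=\frac1{n+\delta m}.$$
Under $p$, items $1,\dots,m$ have popularity $u=(1+\delta)v\ge\theta$, and the others have popularity $v$. We show that item 1 is cached at time $t$ with probability at most $1/2$. By symmetry the same holds for items $2,\dots,m$. This gives $e(t)\ge\delta/(2(1+\delta))\ge\delta/4$, which implies the theorem.

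Call item 1 together with items $m+1,\dots,n$ the *pool*, and let $N=n-m+1$ be its size. Let $p'$ give every pool item popularity $v'=v+\eta$, where $\eta=\delta v/N$, and agree with $p$ elsewhere. Then
$$\mathrm{KL}(p'\|p)\le\chi^2(p'\|p)=\frac{(u-v')^2}{u}+\frac{(N-1)\eta^2}{v}\le2\delta^2v.\tag{8}$$

In each of two cases, we describe a record of the first $t$ requests and an event determined by the record and the algorithm's random seed. Under $p$, the event is that item 1 is cached. Under $p'$, it has probability at most $1/4$. The divergence between the two laws of the record will be at most
$$10\,t\delta^2\min\{K,n\}/n^2\le1/8.\tag{9}$$
Pinsker's inequality then bounds the probability under $p$ by $1/2$.

*Case $K\ge n/4$.* The record is the request sequence, and the event is that item 1 is cached. Under $p'$ it has probability at most $m/N\le1/4$, by symmetry. By (8), the divergence is at most $2t\delta^2/n$, which is within (9).

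This case uses only symmetry among the items. It therefore applies to any online algorithm composed with a uniformly random relabeling of the items. Some fixed relabeling then attains the bound, which proves the last sentence of the theorem.

*Case $K<n/4$.* For each request, record one symbol:

- the name of the item, if it is not in the pool;
- its slot, if it is a stored pool item;
- either *new* or *marked new*, if it is an unstored pool item.

A slot is *marked* while it stores an item that arrived as marked new. The algorithm does not see the marks. Let $k$ be the current number of unstored pool items. Then $k\ge n/2$ and $k-1\ge K$.

Under $p$, a new item is marked exactly when it is item 1. Under $p'$, it is marked with probability $u/(kv')\le4/n$ if no slot is marked, and it is left unmarked otherwise. The event is that a marked slot is cached at time $t$. The record and the seed determine all of the algorithm's observations, and hence also $k$ and the marked slot.

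Under $p'$, condition on the seed and the entire request sequence. The contents of all slots and their arrival times are then fixed, and each request is marked with probability at most $4/n$. So at any given time, some slot is marked with probability at most $4K/n$. Likewise, the event has probability at most $4m/n\le1/4$.

It remains to bound the divergence of the next symbol given the past. If a slot is marked, it is at most $2\delta^2v$, by (8) and data processing. If no slot is marked, then *marked new* has probability $u$ under both laws. Each of the $N-k\le K$ pool slots has probability $v$ under $p$ and $v+\eta$ under $p'$. The symbol *new* has probability $(k-1)v$ under $p$ and absorbs the difference. The divergence is then at most
$$\frac{K\eta^2}{v}+\frac{K^2\eta^2}{(k-1)v}\le\frac{2K\delta^2v}{N^2}\le\frac{2K\delta^2v}{n}.$$
By the chain rule, the total divergence is at most $t\cdot2\delta^2v\,(4K/n+K/n)$, which is within (9). ∎

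## VII. Conclusion

Under independent requests, a large cache with $h$ equal LRU levels has worst-case error about $1/h$. It reaches that accuracy nearly as fast as is possible with $O(m)$ stored identities. In this regime, a directory of size $K$ can shorten the worst-case learning time by a factor of about $\min\{K,1/\theta\}/m$, and by no more.

Three questions remain. The condition $m\ge R^{14}$ enters only through Lemma 5, and we do not know whether any such condition is needed. The powers of the logarithms have not been optimized. Finally, our bounds concern the hit probability, and they leave open the order of the total variation mixing time of LRU($\boldsymbol m$).

## Appendix A: Proportional Representation

*Proof of Lemma 5.* We first freeze the influence of the other items, which makes an item's position monotone in its own requests. We then prove concentration uniformly over all frozen environments.

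*Monotonicity.* An *environment* is a sequence $\mathbf k=(k_1,\dots,k_T)$ of positions. Given a set $A\subseteq\{1,\dots,T\}$ and a position $y_0$, define
$$y_t=\begin{cases}\sigma(y_{t-1}),&t\in A,\\ y_{t-1}+1_{\{\sigma(k_t)\le y_{t-1}<k_t\}},&t\notin A.\end{cases}$$
Both maps are nondecreasing in $y_{t-1}$, and the first is at most the second. Let $F_{\mathbf k,t}(A)=1_{\{y_t\le m\}}$ for a start $y_0>m$. This value is the same for all such starts, and it is nondecreasing in $A$.

Let $f_{\mathbf k,t}(q)$ be the mean of $F_{\mathbf k,t}(A)$ when each time belongs to $A$ independently with probability $q$. It is nondecreasing in $q$.

Let $A_i$ be the set of times at which item $i$ is requested. The actual position of item $i$ follows the recursion with $A=A_i$ and with $\mathbf k$ the actual sequence of requested positions. For that environment,
$$Z_U(t)\ge\sum_{i\in U}F_{\mathbf k,t}(A_i),\qquad Z_{U'}(t)\le Z_{U'}(0)+\sum_{i\in U'}F_{\mathbf k,t}(A_i).$$
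We will show that any fixed set $E$ of items of popularity at most $p_m$ satisfies, with probability at least $1-\epsilon/2$,
$$\max_{\mathbf k,\,t\le T}\Big|\sum_{i\in E}\big(F_{\mathbf k,t}(A_i)-f_{\mathbf k,t}(p_i)\big)\Big|\le s.\tag{10}$$
Applying (10) to $U$ and $U'$ gives
$$Z_U(t)+s\ge|U|f_{\mathbf k,t}(u),\qquad |U'|f_{\mathbf k,t}(u)\ge Z_{U'}(t)-Z_{U'}(0)-s,$$
which proves the lemma.

*Describing an environment.* Let $j\le h$ and $1\le x<x'\le T+1$. Place a marker at the first position of level $j$ at time $x$, and move it by the second map at times $x+1,\dots,x'-1$. Let $\psi(j,x,x')$ be its final level. By monotonicity, $\psi$ is nonincreasing in $x$ and nondecreasing in $x'$.

Let $x_1<\dots<x_l$ be the elements of $A$ up to time $t$. The levels entered at these times are
$$j_1=h,\qquad j_{i+1}=\max\{1,\psi(j_i,x_i,x_{i+1})-1\}.$$
We have $F_{\mathbf k,t}(A)=1$ exactly when $l\ge1$ and $\psi(j_l,x_l,t+1)\le h$.

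For $j,j'\le h$, define the region
$$\Gamma_{j,j'}=\{(x,x')\in\{1,\dots,T\}^2:\ x\ge x'\text{ or }\psi(j,x,x')\le j'\}.$$
It is closed under increasing $x$ and decreasing $x'$.

Put $J=\lceil16h^2p_mT^2/s\rceil$. Since $p_mT\le81\Lambda R^2$, $1/p_m\le sR$ and $s\ge R^{13}$, we have
$$T\le81\Lambda R^3s,\qquad J=O(\Lambda^2R^7),\qquad J\le T .$$
Split $\{1,\dots,T\}$ into $J$ intervals of length at most $2T/J$. This splits the square into $J^2$ cells. Relative to a region, each cell is inside, outside or *mixed*. Each antidiagonal of cells contains at most one mixed cell, so a region has at most $2J$ of them. The inside cells form a staircase, as do the outside cells, so a region has at most $16^J$ possible classifications.

The *description* of $(\mathbf k,t)$ consists of the $h^2$ classifications, the time $t$, and the $h$ sets $\{x\le t:\psi(j,x,t+1)\le h\}$. Each of these sets is a terminal interval of $\{1,\dots,t\}$. The number of descriptions is therefore at most
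$$16^{Jh^2}(T+1)^{h+1}=\exp\big(O(\Lambda^2R^9+R\ln s)\big).$$

*Concentration.* Fix a description. Call $A$ *ambiguous* if it contains times $x<x'$ such that $(x,x')$ lies in a mixed cell of some region. For any other $A$, the description determines $F_{\mathbf k,t}(A)$. Let $F^-$ and $F^+$ equal this value on unambiguous sets, and equal $0$ and $1$, respectively, on ambiguous sets.

Then $F^-\le F_{\mathbf k,t}\le F^+$ for every $(\mathbf k,t)$ with this description. Moreover,
$$\sum_{i\in E}\mathbb E\big[F^+(A_i)-F^-(A_i)\big]\le2Jh^2\Big(\frac{2T}{J}\Big)^2\sum_{i\in E}p_i^2\le\frac{8h^2T^2p_m}{J}\le\frac s2 .$$
Changing one of the $T$ independent requests changes $\sum_{i\in E}F^\pm(A_i)$ by at most $2$. By the bounded differences inequality [17], each of these two sums deviates from its mean by more than $s/2$ with probability at most
$$2\exp\big(-s^2/(8T)\big)\le2\exp\big(-s/(648\Lambda R^3)\big).$$
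For $s\ge R^{13}$ and large $R$, the quantity $s/(\Lambda R^3)$ exceeds any fixed multiple of $\Lambda^2R^9+R\ln s$. A union bound over the descriptions proves (10). ∎

## Appendix B: Larger Directories

*Proof of Proposition 1.* Put
$$k=\min\{K-m,\lfloor1/\theta\rfloor\}\ge m,\qquad Q=\Big\lceil\frac{\Lambda_\gamma}{k\theta}\Big\rceil,\qquad \ell=\Big\lceil\frac{15\Lambda_\gamma}{\gamma^2\theta}\Big\rceil .$$
The algorithm runs $Q$ rounds and then freezes the cache. In each round it does the following.

1. It stores all new items among the next $k$ requests.
2. It gives each newly stored item a *score*, equal to its empirical frequency over the following $\ell$ requests.
3. It caches the $m$ stored items of highest score, or all of them if there are fewer, and drops the rest. Retained items keep their scores.

The total time $Q(k+\ell)$ is within the stated bound.

Call a score of item $i$ *wrong* if it differs from $p_i$ by more than $\gamma\max\{p_i,\theta\}$. By the Chernoff bound, each score is wrong with conditional probability at most $2e^{-5\Lambda_\gamma}$. At most $Qk\le2\Lambda_\gamma/\theta$ scores are computed, so the number $W$ of wrong scores has mean at most $\gamma m$.

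An item $i\le m$ is never stored with probability at most $e^{-Qk\theta}\le\gamma$. It ever receives a wrong score with probability at most $2Qe^{-5\Lambda_\gamma}\le\gamma$. Call it *lucky* if neither happens.

Pair each finally uncached item $i\le m$ with a distinct cached item outside $\{1,\dots,m\}$ or with an empty place. Pairs with unlucky $i$ lose at most $2\gamma\,\mathrm{OPT}$ in expectation.

If a lucky item $i$ is uncached, it was dropped. The cache is then full, and all its final scores are at least $(1-\gamma)p_i$. Every cached item with a correct score thus has popularity at least $(1-2\gamma)p_i$. Pairs with such a partner lose at most $2\gamma\,\mathrm{OPT}$ in total.

At most $W$ pairs remain. If $W<m/2$, some correctly scored cached item has popularity at most $2\,\mathrm{OPT}/m$, so each remaining pair has $p_i\le4\,\mathrm{OPT}/m$. These pairs lose at most $4W\,\mathrm{OPT}/m$, and this bound is trivially valid when $W\ge m/2$. Taking expectations and adding the three losses gives $e(t)\le8\gamma$. ∎
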